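# On Steering by Active Learning: How an Unbiased Objective Can Yield Any Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrective weights make the training objective of an active learner unbiased. For overparameterized models, however, the choice of points also seems to act as a regularizer. We ask how strong this effect can be. For interpolating models that include infinitely wide ReLU networks, we show that the acquisition rule can decide the trained model completely. Using only honest noisy labels, none of which is discarded, it can steer the model to any bounded function. Meanwhile the corrected objective stays unbiased and has the variance of passive sampling, up to a constant for binary labels and a logarithm for real ones. In particular, acquisition alone can reproduce tuned ridge regression. Feedback from the labels is essential: without it, every gain in risk estimation raises a lower bound on the error of the trained model.

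## 1 Introduction

An active learner chooses which points to label, so its training set does not follow the population. Farquhar, Gal and Rainforth (2021) corrected for this with an unbiased weighted risk estimator, $\tilde R_{\rm LURE}$. They also found that the correction helps linear regression but does not help neural networks. They suggested that active sampling regularizes a model that would otherwise overfit.

Their theorems concern a model fixed independently of the data, so they cannot test this suggestion. Two questions remain. How much regularization can the choice of points supply? And what does an unbiased, low-variance objective guarantee about an overparameterized model trained on it?

We answer both for minimum-norm interpolation with the Laplace kernel and with deep ReLU neural tangent kernels (NTKs). These models fit every label, and under passive sampling they are inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). We find that a few further queries near a labelled point can overwrite its label, as far as the model is concerned, with any value we choose. The mechanism is powered by the label noise itself.

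Our results are the following.

1. **Acquisition can select the model.** There is a proposal that steers the trained model to any prescribed bounded function. Under it, $\tilde R_{\rm LURE}$ with $M$ labels has variance $O(1/M)$ for binary labels and $O(\log M/M)$ for real labels.
2. **Acquisition can replace regularization.** The unregularized model can be made to match tuned kernel ridge regression. For binary labels, the model and the risk estimator then attain their optimal passive rates on the same dataset.
3. **Label feedback is necessary.** If a rule ignores the labels and allows risks to be estimated with mean squared error $V$, the trained model has excess risk at least of order $1/(MV)$. For $V=O(1/M)$ it is inconsistent.

## 2 Bias in Overparameterized Active Learning

The pool consists of $N$ independent pairs $(x,y)$ with hidden labels. At step $m=1,\dots,M$ we draw an unlabelled index $i_m$ from a proposal $q_m$. The proposal may depend on the pool inputs and on earlier acquisitions and their labels. A fixed model has loss $\mathcal L$ and population risk $r=\mathbb E[\mathcal L]$. The levelled estimator is

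$$
\tilde R_{\rm LURE}=\frac1M\sum_{m=1}^M v_m\mathcal L_{i_m},\qquad
v_m=1+\frac{N-M}{N-m}\left(\frac1{(N-m+1)q_m(i_m)}-1\right).
$$

Farquhar et al. (2021, Theorem 3) prove that if every $q_m$ gives positive mass to every unlabelled point, then $\mathbb E[\tilde R_{\rm LURE}]=r$ and

$$
{\rm Var}[\tilde R_{\rm LURE}]=\frac{{\rm Var}[\mathcal L]}N+\frac1{M^2}\sum_{m=1}^Mc_m^2\,\mathbb E\,{\rm Var}\!\left[\frac{\mathcal L_{i_m}}{Nq_m(i_m)}\,\middle|\,i_{1:m-1},\text{pool}\right],\tag{1}
$$

where $c_m=N(N-M)/((N-m)(N-m+1))$.

**Data.** Inputs lie on the sphere $\mathbb S^d$, with $d\ge2$, and have a density bounded above and away from zero. We write $\|\cdot\|$ for the $L^2$ norm under this density and $f^*(x)=\mathbb E[y|x]$. Under squared loss, the excess risk of $f$ is $\|f-f^*\|^2$. We assume that for every $x$,

$$
{\rm Var}[y|x]\ge\sigma^2>0,\qquad \mathbb E[e^{|y|/B}|x]\le2.\tag{2}
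$$

In the *binary case*, $y\in\{-1,1\}$. In the *real case*, $y$ is real and $f^*$ is continuous. The learner knows $\sigma$ and $B$ but not the noise distribution.

**Model.** The kernel is $K(x,x')=k({\rm dist}(x,x'))$, where ${\rm dist}$ is geodesic distance. We assume:

- **(K1)** Its reproducing kernel Hilbert space $\mathcal H$, with norm $\|\cdot\|_K$, is norm-equivalent to the Sobolev space $H^{(d+1)/2}(\mathbb S^d)$.
- **(K2)** $k\in C^2[0,\pi]$ and $k'(0)<0$.

Both hold for Laplace kernels and for fully connected ReLU NTKs with at least three layers (Appendix A.8).

The trained model $\hat f$ is the minimum-norm function in $\mathcal H$ that interpolates all $M$ acquired labels. The weights $v_m$ are positive, so $\hat f$ is the minimum-norm minimizer of $\tilde R_{\rm LURE}$ under squared loss, as well as of the unweighted training loss. For an NTK, it is the limit of gradient flow for an infinitely wide network with zero initial output (Jacot et al., 2018).

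We write $I_{\mathcal A}g$ for the minimum-norm interpolant of a function $g$ on a finite set $\mathcal A$. Positive constants $c,C$ may change between occurrences. They depend only on $d$, $k$, the density bounds, $\sigma$, $B$ and the exponent $A$ below.

## 3 Steering the Trained Model

We state the main result first and then build the proposal. The proof is in Appendix A.5.

**Theorem 1.** *Fix $A>0$. There is an overhead $J\ge1$, with $J\le C$ in the binary case and $J\le C\log M$ in the real case, such that the following holds for all large $M$ and all $N\ge M^C$.*

*Acquire the first $n=\lfloor M/(4J)\rfloor$ points uniformly. Let $g:\mathbb S^d\to[-B,B]$ be any target function, which may depend measurably on those points and their labels. There are full-support proposals for the remaining steps such that:*

*(i) For every data distribution and every fixed square-integrable loss,*
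$$
\mathbb E[\tilde R_{\rm LURE}]=r,\qquad {\rm Var}[\tilde R_{\rm LURE}]\le 33J\,\mathbb E[\mathcal L^2]/M .
$$

*(ii) With probability at least $1-C\log^3M/M$,*
$$
\|\hat f-I_{\mathcal A}g\|\le M^{-A},
$$
*where $\mathcal A$ is a set of acquired inputs that contains the first $n$.*

If $g$ is a linear combination of the functions $K(\cdot,x)$ at the first $n$ points, then $I_{\mathcal A}g=g$. The trained model then equals $g$ to any polynomial accuracy.

### 3.1 Signatures: What the Model Sees of a Small Cluster

By (K2), the kernel behaves at small distances like a constant minus a multiple of the distance. We therefore start with interpolation by distances in the plane.

A *patch* is a finite set of distinct points $z_j$ in the closed unit disc of $\mathbb R^2$, containing the origin and carrying labels $y_j$. It is *$\Delta$-separated* if its points are at least $\Delta$ apart, where always $\Delta\le1$. Its *spline* is the unique function

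$$
s(z)=a-\sum_j\gamma_j|z-z_j|,\qquad \sum_j\gamma_j=0,\qquad s(z_j)=y_j.\tag{3}
$$

Its *signature* is $(a,b)$, where $b=\sum_j\gamma_jz_j\in\mathbb R^2$. Far from the patch in a unit direction $u$, the spline tends to $a+b\cdot u$.

A single point with label $y$ has signature $(y,0)$. For a unit vector $u$, the pair $\{0,u\}$ with labels $y,y''$ has signature

$$
\left(\frac{y+y''}2,\ \frac{y''-y}2\,u\right).\tag{4}
$$

So two nearby labels that disagree have an effect that does not fade with distance, and we choose its direction.

Signatures combine simply when patches are strung along a line (proof in Appendix A.2). Here and below, $p$ is an absolute constant.

**Lemma 1.** *Let $Z_1,\dots,Z_l$ be $\Delta$-separated patches with signatures $(a_i,b_i)$, at most $M$ points in total, and labels bounded by $Y$ in absolute value. Let $t_1<\dots<t_l$ lie in $[-\frac12,\frac12]$, include $0$, and have gaps at least $1/(2M)$. Let $e,e^\perp$ be orthonormal and $\delta\le1/(8M)$.*

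*Then $\bigcup_i(t_ie+\delta Z_i)$ is a $\delta\Delta$-separated patch. Its signature is within $C(M/\Delta)^pY\sqrt\delta$ of the pair $(a,b)$ defined by*
$$
a-b\cdot e=a_1-b_1\cdot e,\qquad a+b\cdot e=a_l+b_l\cdot e,\qquad b\cdot e^\perp=\sum_ib_i\cdot e^\perp.\tag{5}
$$

Along the line, only the two end patches count. Across the line, all contributions add.

The next lemma transfers this to the trained model. A small patch with signature close to $(t,0)$ acts like a single point labelled $t$ (proof in Appendix A.3).

**Lemma 2.** *Let $\mathcal A=\{x_i\}$ satisfy ${\rm dist}(x_i,\pm x_l)\ge\rho$ for $i\ne l$, where $\rho\le1$. Identify $\mathbb R^2$ isometrically with a plane in the tangent space at each $x_i$. Let $Z_i=\{z_{ij}\}$ be $\Delta$-separated patches with at most $M$ points in total and labels $|y_{ij}|\le Y$. Suppose their signatures satisfy $|a_i-g(x_i)|+|b_i|\le\varepsilon$.*

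*For $\delta\le c\rho\Delta$, let $x_{ij}$ lie within $\delta^2$ of $\exp_{x_i}(\delta z_{ij})$, with $x_{ij}=x_i$ when $z_{ij}=0$. Then the minimum-norm interpolant $\hat f$ of all the pairs $(x_{ij},y_{ij})$ satisfies*
$$
\|\hat f-I_{\mathcal A}g\|\le CM^{3/2}\rho^{-1/2}\varepsilon+C\left(\frac M{\rho\Delta}\right)^pY\sqrt\delta.\tag{6}
$$

### 3.2 Overwriting One Label

Given $t\in[-B,B]$, we now build a patch with signature close to $(t,0)$ out of noisy labels.

A *needle* with axis $e$ and normal $e^\perp$ is a string as in Lemma 1, with scale $\delta_1$ and slots at $0,\frac1{2M},\frac2{2M},\dots,\frac12$. The first and last slots hold single points, with labels $y^-$ and $y^+$. Each interior slot is empty, or holds a single point, or holds a pair

$$
\{0,\ \sqrt{1-\omega^2}\,e+\omega e^\perp\}
$$

with *tilt* $\omega\in[-1,1]$ and labels $y,y''$. The *moment* of the needle is $U=\sum_{\rm pairs}\omega(y''-y)/2$. By (4) and (5), its signature is approximately

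$$
\left(\frac{y^-+y^+}2,\ \frac{y^+-y^-}2\,e+Ue^\perp\right).
$$

A *gadget* strings three needles along $e_1$, at positions $-\frac12,0,\frac12$ and scale $\delta_2$, oriented like the strokes of the letter H. Needles 1 and 3 have axis $e_2$ and normals $-e_1$ and $e_1$. Needle 2 has axis $e_1$ and normal $e_2$. Applying (5) again gives, approximately,

$$
\begin{aligned}
a-b\cdot e_1&=\tfrac12(y_1^-+y_1^+)+U_1,\\
a+b\cdot e_1&=\tfrac12(y_3^-+y_3^+)+U_3,\\
b\cdot e_2&=\tfrac12(y_1^+-y_1^-)+\tfrac12(y_3^+-y_3^-)+U_2 .
\end{aligned}\tag{7}
$$

The point being overwritten is the origin, which is the first endpoint of needle 2. Its label does not appear in (7).

We first query the five other endpoints. This fixes the values $U_i^*$ at which the right sides of (7) equal $t,t,0$. We then work on each needle in rounds, using fresh slots, until its gap $D=U^*-U$ satisfies $|D|\le\varepsilon$. Let ${\rm clip}$ denote projection onto $[-1,1]$.

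- **Binary round.** Query the first point of a pair and observe $y$. Query its second point with tilt $\omega=-y\,{\rm clip}(D)$.
- **Real round.** Query a single point and observe $y'$. Query the first point of a pair and observe $y$. Query its second point with tilt $\omega={\rm clip}(\lambda D)\,{\rm clip}((y'-y)/T)$.

Appendix A.4 chooses the constants $\lambda$ and $T$ and proves that few rounds are needed.

**Lemma 3.** *Let $\varepsilon\le\frac12$. Suppose every query returns a fresh label, at an input that in the real case lies within a sufficiently small distance, depending on $f^*$, of the point being overwritten. Let $S$ be the number of points in the gadget when it is finished or the budget ends. Conditionally on everything before the gadget starts,*
$$
\mathbb E[e^{S/J}]\le2,
$$
*where $J=C$ in the binary case and $J=C\log(1/\varepsilon)$ in the real case.*

### 3.3 From Gadgets to a Proposal

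Set $\varepsilon=M^{-A-3}$, take $J$ from Lemma 3, and let $\beta=1/(4J)$ and $L=\lceil4J\log M\rceil$. At step $m$ we *explore*, by choosing an unlabelled point uniformly, with probability

$$
\beta_m=\begin{cases}1&m\le n,\\ \beta& n<m\le M-L,\\ \beta L/M&m>M-L.\end{cases}
$$

Otherwise we acquire the currently *requested* point. Every acquired point that was not requested is called an *anchor* and joins a queue. The anchors form the set $\mathcal A$.

After step $n$ we serve the queue in order. For an anchor $x$ we build a gadget with $t=g(x)$. To query its planar point $z$, we request the unlabelled pool point nearest to $\exp_x(\delta_3z)$. When the queue is empty, we request a single interior point on needle 2 of the first gadget, which leaves (7) unchanged.

The scales $\delta_1,\delta_2,\delta_3$ are negative powers of $M$, fixed in Appendix A.5. Given $g$, the rule never evaluates the kernel or trains a model.

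## 4 Understanding the Role of Label Feedback

Call a rule *label-blind* if its choices depend only on the pool inputs and independent randomness. Examples include distance-based heuristics, core-sets in a fixed representation, and variance sampling for Gaussian process regression with a fixed kernel. Every such rule faces a trade-off (proof in Appendix A.6).

**Theorem 2.** *Let a label-blind rule acquire $M$ points from a pool of any size. Suppose that some estimator, computed from the pool inputs, the rule's randomness and the acquired labels, estimates the risk of the zero model with mean squared error at most $V\le c$ whenever the labels take values in $\{0,1\}$. Then for every label distribution satisfying (2),*
$$
\mathbb P\left(\|\hat f-f^*\|^2\ge\frac c{MV}\right)\ge c .
$$

The estimator may be biased or nonlinear. A label-blind rule satisfying Theorem 1(i) therefore has excess risk at least $c/J$ with constant probability. This is a constant in the binary case and $c/\log M$ in the real case.

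Similarly, a dataset containing $n$ uniformly drawn points has $V\le1/n$. Any label-blind extension of it needs order $n/\eta$ labels to reach expected excess risk $\eta$. With feedback, the number of extra labels per point is constant or logarithmic in the accuracy.

## 5 Related Work

Farquhar et al. (2021) proposed the regularization hypothesis, and Murray et al. (2021) studied it empirically for other networks. Kolossov et al. (2024) show that biased data selection can outperform unbiased selection. Cui and Lu (2026) give precise asymptotics for iterated empirical risk minimization and apply them to pool-based active learning. Byrd and Lipton (2019) observed, and Zhai et al. (2023) analysed, the insensitivity of interpolating models to weights. Our question is which models can be reached when the points themselves are chosen.

The closest precedents concern nearest neighbours. Dasgupta (2012) studies their consistency under selective sampling. Goetz and Tewari (2019) construct a label-dependent rule that keeps exploring and yet drives their error close to one. Theorem 1 concerns a non-local model, reaches arbitrary real-valued targets, and keeps a quantitative guarantee on risk estimation. Karzand and Nowak (2019) design acquisition rules for interpolating kernel machines in order to locate decision boundaries.

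Haas et al. (2023) obtain consistent interpolation in fixed dimension by changing the kernel or activation, whereas we leave the model unchanged. The bump-function argument in Theorem 2 adapts the inconsistency proofs of Rakhlin and Zhai (2019) and Buchholz (2022) to arbitrary designs. Distance splines are known to be small-scale limits of kernel interpolants (Song et al., 2012), and sharp stability bounds for distance matrices are due to Ball (1992).

Machine teaching (Zhu, 2015), clean-label poisoning (Shafahi et al., 2018) and data-ordering attacks (Shumailov et al., 2021) also control a learner through its data. Our rule must commit to each pool point before seeing its label, and it must keep every label it receives.

## 6 Applying the Steering Theorem

We first show that the effect of acquisition can be arbitrarily harmful. Both corollaries are proved in Appendix A.7.

**Corollary 1.** *For every measurable $g$ with $|g|\le B$, there are proposals satisfying Theorem 1(i) under which $\|\hat f-g\|\to0$ in probability.*

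The target need have no relation to the labels. It can be $-f^*$, and it can be reached even when the labels are fair coin flips.

The same effect can also remove overfitting entirely.

**Corollary 2.** *If $f^*\in\mathcal H$, there are proposals that satisfy Theorem 1(i), use no knowledge of $f^*$, and give*
$$
\|\hat f-f^*\|^2=O_{\mathbb P}\!\left((J/M)^{(d+1)/(2d+1)}\right).
$$

In the binary case this is the minimax rate of passive regression over a ball of $\mathcal H$. By Theorem 2, no label-blind rule with the same guarantee on risk estimation is even consistent.

## 7 Conclusions

For the interpolating models studied here, the regularization hypothesis holds in a strong form. Acquisition can reproduce a tuned ridge penalty, and it can equally produce any other bounded model. An unbiased objective with small variance does not distinguish these outcomes.

Two lessons follow. Guarantees for a risk estimator at fixed models should not be read as guarantees for an interpolating model trained on it. And a dataset can serve well both for evaluation and for interpolation only if its acquisition responds to the labels.

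The results have limits. Our rule is built for the purpose, so it does not show that common acquisition functions behave in this way. It needs a polynomially large pool, whose exponent we have not optimized, and it applies in the kernel regime. We do not know whether the logarithm in the real case is necessary.

## A Proofs

### A.1 Stability of Interpolation

**Lemma 4.** *Consider at most $M$ points that are $\Delta$-separated and have labels bounded by $Y$.*

*(a) If they form a patch, the spline (3) exists and is unique, with $\|\gamma\|_1\le CM^3Y/\Delta$ and $|a|+|b|\le CM^{3/2}Y/\sqrt\Delta$.*

*(b) If they lie on the sphere, their minimum-norm interpolant has supremum norm at most $CY\sqrt{M/\Delta}$ and Lipschitz constant at most $CMY/\Delta$.*

*Proof.* (a) For coefficients summing to zero, let $Q(\gamma)=-\sum_{i,j}\gamma_i\gamma_j|z_i-z_j|$. For a unit vector $u$, let $\Gamma_u(t)=\sum_{j:\,z_j\cdot u\le t}\gamma_j$, which vanishes outside $[-1,1]$. If $u$ is uniform on the circle, then $|z|=\frac\pi2\mathbb E_u|z\cdot u|$. Summation by parts gives

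$$
Q(\gamma)=\pi\,\mathbb E_u\!\int\Gamma_u^2,\qquad b\cdot u=-\int\Gamma_u,\qquad \Big|\sum_j\gamma_j|z-z_j|\Big|\le\frac\pi2\,\mathbb E_u\!\int|\Gamma_u| .\tag{8}
$$

We have $\mathbb P(|z\cdot u|\le|z|/M^2)\le M^{-2}$ for $z\ne0$. So with probability at least $\frac12$, the projections $z_j\cdot u$ are $\Delta/M^2$-separated. Each $\gamma_j$ is then a jump of $\Gamma_u$, which gives $\int\Gamma_u^2\ge\Delta\|\gamma\|_2^2/(4M^2)$. Hence

$$
Q(\gamma)\ge c\Delta\|\gamma\|_1^2/M^3 .
$$

Any solution of (3) has $Q(\gamma)=\sum_j\gamma_jy_j\le Y\|\gamma\|_1$. This bounds $\|\gamma\|_1$. It also shows that the homogeneous system has only the zero solution, so the spline exists and is unique. Finally, (8) and Cauchy–Schwarz give $|a|+|b|\le Y+C\sqrt{Q(\gamma)}$, and $Q(\gamma)\le CM^3Y^2/\Delta$.

(b) Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For $h\le1$ and centres $x_i$ at least $4h$ apart, put $\varphi_i=\varphi({\rm dist}(\cdot,x_i)/h)$. These bumps do not overlap, so

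$$
\Big\|\sum_iw_i\varphi_i\Big\|_{H^j}^2\le Ch^{d-2j}\|w\|_2^2\qquad\text{for }j=0\text{ and }j=d+1 .
$$

By Cauchy–Schwarz in the spherical harmonic expansion and (K1),

$$
\Big\|\sum_iw_i\varphi_i\Big\|_K^2\le C\|w\|_2^2/h.\tag{9}
$$

Take $h=\Delta/4$. Then any values $w$ can be interpolated with squared norm at most $C\|w\|_2^2/\Delta$. Equivalently, the Gram matrix has smallest eigenvalue at least $c\Delta$. The supremum bound follows from $\|f\|_\infty\le\sqrt{k(0)}\|f\|_K$. The kernel coefficients of the interpolant have $\ell_1$ norm at most $CMY/\Delta$, and $k$ is Lipschitz, which gives the second bound. ∎

### A.2 Proof of Lemma 1

The union lies in the unit disc, contains the origin, and is $\delta\Delta$-separated because $1/(2M)-2\delta\ge\delta$. Write $P$ for any quantity bounded by $CY$ times an absolute power of $M/\Delta$.

Let $\gamma_{ij}$ be the spline coefficients of $Z_i$, and define

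$$
G_i(z)=-\delta^{-1}\sum_j\gamma_{ij}|z-t_ie-\delta z_{ij}| .
$$

At the points of its own patch, $G_i$ equals $y_{ij}-a_i$. At the points of another patch $i'$, expand the distances to first order about $(t_{i'}-t_i)e$. Since $\sum_j\gamma_{ij}=0$, Lemma 4(a) gives

$$
G_i={\rm sign}(t_{i'}-t_i)\,b_i\cdot e+O(P\delta).
$$

Let $s_0$ be the spline through the centres $t_ie$ with values

$$
w_i=a_i-\sum_{i'\ne i}{\rm sign}(t_i-t_{i'})\,b_{i'}\cdot e .
$$

By Lemma 4(a), its Lipschitz constant is at most $P$. Therefore $F=s_0+\sum_iG_i$ matches every label up to $P\delta$.

The centres belong to the union, so $F$ has the form (3) with knots in the union. The true spline is thus $F$ plus the spline of the residuals. By Lemma 4(a), the latter has a signature of size at most $CM^{3/2}P\delta/\sqrt{\delta\Delta}$, which is of the form $P\sqrt\delta$.

It remains to compute the signature $(a,b)$ of $F$. Let $(a_0,b_0)$ be that of $s_0$. Its knots are collinear, so $b_0$ is parallel to $e$, and $s_0$ is constant on the line beyond either end knot. This gives $a_0-b_0\cdot e=w_1$ and $a_0+b_0\cdot e=w_l$. Each $G_i$ has signature $(0,b_i)$, so $a=a_0$ and $b=b_0+\sum_{i=1}^lb_i$. Hence

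$$
a+b\cdot e=w_l+\sum_{i=1}^lb_i\cdot e=a_l+b_l\cdot e,\qquad
a-b\cdot e=w_1-\sum_{i=1}^lb_i\cdot e=a_1-b_1\cdot e,
$$

and $b\cdot e^\perp=\sum_{i=1}^lb_i\cdot e^\perp$. ∎

### A.3 Proof of Lemma 2

Rescaling the kernel does not change its interpolants, so assume $k'(0)=-1$. Write $P$ for any quantity bounded by $CY$ times an absolute power of $M/(\rho\Delta)$. With $\gamma_{ij}$ the spline coefficients of $Z_i$, define

$$
G_i(x)=\delta^{-1}\sum_j\gamma_{ij}K(x,x_{ij}).
$$

*Values on the same patch.* We have ${\rm dist}(x_{ij},x_{ij'})=\delta|z_{ij}-z_{ij'}|+O(\delta^2)$ and $k(\theta)=k(0)-\theta+O(\theta^2)$. The coefficients sum to zero, so

$$
G_i(x_{ij})=y_{ij}-a_i+O(P\delta).\tag{10}
$$

*Values elsewhere.* Let $\tau$ be the distance from $x$ to $\{x_i,-x_i\}$. By (K2), the first derivatives of $K$ are bounded. Its second derivatives are bounded by $C/\sin\theta$ at distance $\theta$. For $\tau\ge4\delta$, Taylor's theorem gives

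$$
G_i(x)=E_i(x)+O(P\delta/\tau),\qquad E_i(x)=\big\langle\nabla_{x'}K(x,x')|_{x'=x_i},\,b_i\big\rangle.\tag{11}
$$

Here $|E_i|\le C|b_i|$ and $|\nabla E_i|\le C|b_i|/\tau$. Also $|G_i|\le P$ everywhere, because $K$ is Lipschitz and the coefficients sum to zero. Thus $|G_i|\le C\varepsilon+P\sqrt{\delta/\tau}$. Since $1/\tau$ is integrable for $d\ge2$,

$$
\|G_i\|\le C\varepsilon+P\sqrt\delta.\tag{12}
$$

*An approximate interpolant.* Let $f_0$ be the minimum-norm interpolant on $\mathcal A$ of the values $w_i=a_i-\sum_{l\ne i}E_l(x_i)$. These satisfy $|w_i|\le P$ and $|w_i-g(x_i)|\le CM\varepsilon$. By Lemma 4(b), $f_0$ has Lipschitz constant at most $P$, and

$$
\|f_0-I_{\mathcal A}g\|_\infty\le CM^{3/2}\rho^{-1/2}\varepsilon.\tag{13}
$$

Put $F=f_0+\sum_iG_i$. By (10), (11) and the gradient bound on $E_l$,

$$
F(x_{ij})=w_i+(y_{ij}-a_i)+\sum_{l\ne i}E_l(x_i)+O(P\delta)=y_{ij}+O(P\delta).
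$$

The function $F$ is a combination of the $K(\cdot,x_{ij})$, so $\hat f-F$ is the minimum-norm interpolant of these residuals. The points $x_{ij}$ are $\delta\Delta/2$-separated, and Lemma 4(b) gives $\|\hat f-F\|_\infty\le P\sqrt\delta$. Combining this with (12) and (13) proves (6). ∎

### A.4 Proof of Lemma 3

*Binary case.* Each initial gap satisfies $|D|\le B+2$. A round adds ${\rm clip}(D)$ to the moment if $y''\ne y$, and adds zero otherwise. By (2), the first event has conditional probability at least $\sigma^2/4$. A needle is finished after at most $\lceil B+2\rceil$ such events. So $\mathbb P(S>j)\le Ce^{-cj}$, and a large constant $J$ suffices.

*Real case.* A round replaces $D$ by $D-uX$, where

$$
u={\rm clip}(\lambda D),\qquad X=\tfrac12\,{\rm clip}\big((y'-y)/T\big)\,(y''-y).
$$

We first bound the moments of $X$, conditionally on the past of the round. Let $\mu$ be the value of $f^*$ at the point being overwritten, and let $\xi',\xi,\xi''$ be the three labels minus $\mu$. By uniform continuity of $f^*$, each has conditional mean at most $\eta$ in absolute value given the earlier labels, where $\eta$ is as small as we wish. Therefore

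$$
\mathbb E[(y'-y)(y''-y)]=\mathbb E[\xi^2]-\mathbb E[\xi'\xi]+\mathbb E[(\xi'-\xi)\xi'']\ge\sigma^2-C\eta .
$$

We have $|w-T\,{\rm clip}(w/T)|\le w^2/T$, and (2) bounds third moments. For a large constant $T$ and small $\eta$, it follows that

$$
\mathbb E[X]\ge\frac{\sigma^2-C\eta-C/T}{2T}\ge\frac{\sigma^2}{4T}=:\kappa_1 .
$$

Since $|X|\le(|y|+|y''|)/2$, we also have $\mathbb E[e^{|X|/B}]\le2$. Hence $\mathbb E[X^2e^{|X|/(2B)}]\le\kappa_2$ for a constant $\kappa_2$. Set $\lambda=\min\{1/(2B),\ \kappa_1/(2\kappa_2)\}$.

Let $\Phi(D)=\cosh(\lambda D)-1$. We use the elementary inequalities

$$
|u|\cosh(\lambda D)\le2|\sinh(\lambda D)|,\qquad \Phi(D)\le u\sinh(\lambda D).
$$

By Taylor's theorem and $\cosh(x+h)\le e^{|h|}\cosh x$,

$$
\begin{aligned}
\mathbb E[\Phi(D-uX)]&\le\Phi(D)-\lambda\kappa_1u\sinh(\lambda D)+\tfrac12\lambda^2\kappa_2u^2\cosh(\lambda D)\\
&\le\Phi(D)-\tfrac12\lambda\kappa_1u\sinh(\lambda D)\\
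&\le(1-\tfrac12\lambda\kappa_1)\,\Phi(D).
\end{aligned}
$$

Each initial gap is at most $B$ plus half the sum of four fresh absolute labels. Its expected potential $\Phi$ is therefore at most $C$. By Markov's inequality, the probability that a needle completes $j$ rounds and still has $|D|>\varepsilon$ is at most $Ce^{-cj}/\varepsilon^2$.

There are six endpoints, three needles and three queries per round, so $\mathbb P(S>6+9j)\le Ce^{-cj}/\varepsilon^2$. This gives the claim with $J=C\log(1/\varepsilon)$. ∎

### A.5 Proof of the Steering Theorem: Theorem 1

**Part (i).** Whatever the labels are, $q_m(i)\ge\beta_m/N$ for every unlabelled $i$. So the estimator is unbiased, and the $m$-th expected conditional variance in (1) is at most $\mathbb E[\mathcal L^2]/\beta_m$. For $N\ge2M$ we have $c_m\le2$. Also $\sum_m1/\beta_m\le2M/\beta=8JM$. By (1), the variance is at most $(1/N+32J/M)\,\mathbb E[\mathcal L^2]$.

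**Part (ii).** We fix the scales, check that the pool can answer all requests, and show that the queue is empty at the end.

*Scales.* Put $\rho=M^{-2}$ and $Y=M$. Choose negative powers of $M$ in the following order, each small enough for the relevant lemma to apply when $M$ is large.

1. Choose $\delta_1$ so that the error in Lemma 1, with $\Delta=1$, is at most $\varepsilon$.
2. Choose $\delta_2$ so that the error in Lemma 1, with $\Delta=\delta_1$, is at most $\varepsilon$.
3. Choose $\delta_3$ so that the last term of (6), with $\Delta=\delta_1\delta_2$, is at most $\varepsilon$.

We require $N\ge M\delta_3^{-2d}$, which is a power of $M$.

*The pool.* Realize exploration by drawing, for each step, an independent coin of bias $\beta_m$ and an independent uniform candidate from the whole pool. If the step explores, use the candidate, redrawing if it is already labelled. Let $\mathcal G$ be the event that both of the following hold:

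- Every point of the sphere has a pool point within distance $\delta_3^2$.
- Each of the $M$ candidates is at least $\rho$ from the others and from their antipodes.

By a covering argument, the first condition fails with probability at most $C\delta_3^{-2d}e^{-cM}$. The second fails with probability at most $M^2(1/N+C\rho^d)$. So $\mathbb P(\mathcal G^c)\le C/M$.

On $\mathcal G$, induction over the steps gives two facts. First, each exploration acquires its candidate as a new anchor, because all labelled and requested points are within $2\delta_3$ of earlier anchors. Second, each request is answered within $\delta_3^2$ of its intended location. Indeed, distinct intended locations are more than $2\delta_3^2$ apart, so the nearby pool point is still unlabelled.

The event $\mathcal G$ depends only on inputs and candidates. Conditionally on these and on the coins, every query returns a fresh label. Lemma 3 therefore applies to each gadget in turn.

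*The queue.* The probability of exploring during the last $L$ steps is at most $\beta L^2/M\le C\log^3M/M$. Suppose this does not happen but the queue is nonempty at the end.

Let $m_0$ be the last step after which the queue was empty, allowing $m_0=0$. Then $m_0=0$ or $m_0>n$. Step $m_0+1$ explores, so $M-m_0>L$. Every step after $m_0$ belongs to the gadget of an anchor that arrived after $m_0$. The sizes of those gadgets therefore sum to $M-m_0$.

Now fix a possible value of $m_0$, and let $H$ be the number of exploration steps after it. Iterating Lemma 3 and applying Markov's inequality, the probability that $\mathcal G$ holds and these sizes sum to at least $M-m_0$ is at most

$$
e^{-(M-m_0)/J}\,\mathbb E[2^H]\le e^{-(M-m_0)/J}\,e^{2\beta(M-m_0)}=e^{-(M-m_0)/(2J)} .
$$

Here we used $\mathbb E[2^H]=\prod_{m>m_0}(1+\beta_m)$, together with $n\le\beta M$ when $m_0=0$. Summing over $m_0$ gives at most $Me^{-L/(2J)}\le1/M$.

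*The model.* By (2), all acquired labels are bounded by $M$ except with probability $2Me^{-M/B}$. Outside the events excluded so far, every gadget is finished. The right sides of (7) are then within $\varepsilon$ of $g(x),g(x),0$ at each anchor $x$.

By two applications of Lemma 1, the true signature of each gadget is within $C\varepsilon$ of $(g(x),0)$. Lemma 2 now gives, for large $M$,

$$
\|\hat f-I_{\mathcal A}g\|\le CM^{5/2}\varepsilon+\varepsilon\le M^{-A}.\qquad∎
$$

### A.6 Proof of the Label-Blind Trade-off: Theorem 2

Let $h^d=\Lambda V$, where $\Lambda$ is a large constant. Choose $l\asymp h^{-d}$ centres at least $4h$ apart, and let $\mathcal C_1,\dots,\mathcal C_l$ be the caps of radius $h$ around them. Call a cap *hit* if it contains an acquired point. The rule is label-blind, so the law of the acquired inputs is the same for every label distribution.

*Accurate risk estimation forces many hits.* Give cap $j$ the constant label $\zeta_j$, where the $\zeta_j$ are independent fair bits. Use label zero elsewhere. The risk of the zero model is $\sum_j\zeta_j\mathbb P(x\in\mathcal C_j)$.

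Given everything the estimator sees, the bits of the missed caps remain independent and fair. Hence

$$
V\ge ch^{2d}\,\mathbb E[\text{number of missed caps}] .
$$

For large $\Lambda$, the expected number missed is at most $l/4$. So with probability at least $\frac12$, at least $l/2$ caps are hit. Condition on such a set of inputs.

*Many hits force sensitivity to noise.* Write $\hat f=\sum_my_m\ell_m$, where $\ell_m$ is the minimum-norm interpolant of the $m$-th unit vector. For a hit cap $j$, let $\varphi_j$ be its bump from Appendix A.1, and put $u_j=\sum_m\varphi_j(x_m)\ell_m$. This function equals one at an acquired point. By minimality and (9), $\|u_j\|_K\le Ch^{-1/2}$.

Split the spherical harmonic expansion of a function $u$ at degree $t\ge1$. The addition theorem, Cauchy–Schwarz and (K1) give

$$
\|u\|_\infty\le C\big(t^{d/2}\|u\|+t^{-1/2}\|u\|_K\big).
$$

Taking $t$ to be a large multiple of $1/h$ yields $\|u_j\|^2\ge ch^d$.

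Let $M_j$ be the number of acquired points at which $\varphi_j>0$. By Cauchy–Schwarz,

$$
\|u_j\|^2\le M_j\sum_{m:\,\varphi_j(x_m)>0}\|\ell_m\|^2 .
$$

These sets of points are disjoint for different $j$, so

$$
\sum_m\|\ell_m\|^2\ge ch^d\sum_{j\text{ hit}}\frac1{M_j}\ge\frac{ch^d(l/2)^2}M\ge\frac c{MV}.
$$

*Conclusion.* Return to labels satisfying (2). Conditionally on the inputs, $\hat f-f^*=\psi+\sum_m\xi_m\ell_m$, where $\psi$ is fixed and the $\xi_m$ are independent and centred. Thus $W=\|\hat f-f^*\|^2$ satisfies

$$
\mathbb E[W]=\|\psi\|^2+\sum_m\mathbb E[\xi_m^2]\,\|\ell_m\|^2\ge\frac c{MV}.
$$

By (2), $\mathbb E[\xi_m^4]\le C(\mathbb E[\xi_m^2])^2$. Expanding the square therefore gives $\mathbb E[W^2]\le C(\mathbb E[W])^2$. The Paley–Zygmund inequality gives $W\ge\mathbb E[W]/2$ with probability at least $c$. ∎

### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $h$ be the covering radius of the first $n$ inputs, which tends to zero in probability. For $g\in\mathcal H$, the function $g-I_{\mathcal A}g$ vanishes at those inputs and has $K$-norm at most $\|g\|_K$. Since $\|K(\cdot,x)-K(\cdot,x')\|_K^2\le C\,{\rm dist}(x,x')$, we get

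$$
\|g-I_{\mathcal A}g\|_\infty\le C\sqrt h\,\|g\|_K .
$$

For measurable $g$, smoothing with the heat kernel gives $g_M\in\mathcal H$ with $|g_M|\le B$ and $\|g_M-g\|\to0$. Let the smoothing vanish slowly enough that $\sqrt h\,\|g_M\|_K\to0$ in probability. Then apply Theorem 1 to $g_M$. ∎

*Corollary 2.* Let $g_n$ be kernel ridge regression on the first $n$ points, with penalty $n^{-(d+1)/(2d+1)}$. These points are an independent sample from the population.

We use the following case of Fischer and Steinwart (2020, Theorem 1). Suppose that $f^*\in\mathcal H$, that the eigenvalues of the kernel operator decay as $j^{-(d+1)/d}$, and that the noise satisfies a Bernstein moment condition. Then

$$
\|g_n-f^*\|^2=O_{\mathbb P}\big(n^{-(d+1)/(2d+1)}\big),
$$

and $g_n\to f^*$ in probability in each interpolation norm strictly between $L^2$ and $\mathcal H$.

These hypotheses follow from (K1), the density bounds and (2). By Sobolev embedding, $\|g_n-f^*\|_\infty\to0$ in probability. By (2) and Jensen's inequality, $|f^*|\le B\log2$. Hence $|g_n|\le B$ with probability tending to one.

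Apply Theorem 1 with $g=g_n$ on this event and $g=0$ otherwise. The representer theorem gives $I_{\mathcal A}g_n=g_n$. Taking $A=1$ and using $n\asymp M/J$ proves the claim. ∎

### A.8 The Kernel Assumptions for Laplace Kernels and ReLU NTKs

Condition (K1) for these kernels is due to Bietti and Bach (2021) and Chen and Xu (2021).

For a Laplace kernel, $k(\theta)=\exp(-2\alpha\sin(\theta/2))$ with $\alpha>0$, so (K2) holds.

The NTK with $j$ layers has profile $k_j$, where $\theta_1=\theta$, $k_1=\cos\theta$, and

$$
1-\cos\theta_{j+1}=\int_0^{\theta_j}\Big(1-\frac t\pi\Big)\sin t\,dt,\qquad k_{j+1}=\Big(1-\frac{\theta_j}\pi\Big)k_j+\cos\theta_{j+1}.
$$

The integral is at most one. It equals $\theta_j^2$ times a smooth positive function on $[0,\pi]$ whose value at zero is $\frac12$. Since $1-\cos\theta_{j+1}=2\sin^2(\theta_{j+1}/2)$, the angle $\theta_{j+1}$ is a smooth function of $\theta_j$ with derivative one at zero.

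Each $k_j$ is therefore smooth on $[0,\pi]$, with $k_j(0)=j$ and $k_{j+1}'(0)=k_j'(0)-j/\pi$. As $k_1'(0)=0$, condition (K2) holds for every $j\ge2$. ∎
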